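\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks[1]

\title{A Short Proof of the Gradient Variance Bound for IQP Born Machines Under Gaussian Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum Circuit Born Machines (QCBMs) built from Instantaneous Quantum Polynomial (IQP) circuits can be fitted to data on a classical computer using the Maximum Mean Discrepancy (MMD) loss. For Gaussian initial parameters, De Luca, Sharma and Shrivastava bounded the gradient variance of this loss from below in terms of an expected Hessian, whose diagonal they evaluated in closed form. This work gives a short proof of their theorem in full generality. Before differentiating, we use one trigonometric identity to split the loss into parts of frequency $0$, $2$ and $4$ in the chosen parameter. The second derivative can then be read off, and its Gaussian average is their formula, term for term. The frequency-$4$ part does not involve the data. As a by-product, we obtain a variance bound that holds for every target distribution, without their assumption that destructive interference is absent.
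\end{abstract}

\section{Introduction}
A Quantum Circuit Born Machine (QCBM) generates samples by measuring a parameterized quantum state \cite{liu}. For Instantaneous Quantum Polynomial (IQP) circuits, the Maximum Mean Discrepancy (MMD) loss can be estimated classically, so a quantum device is needed only after training \cite{nest,recio}. Training can still be obstructed by a barren plateau, on which the gradient variance is exponentially small in the number of qubits \cite{mcclean}.

Several recent works study this obstruction. Shen et al.\ \cite{shen} relate gradient variances under uniform initialization to the rank of the generators that anticommute with an observable, and give a lower bound averaged over targets. Lerch et al.\ \cite{lerch} bound the loss variance on a small hypercube using the curvature at its center. They split this curvature into a data-mismatch term and a model-sensitivity term, and Lee and Kim \cite{lee} extend that analysis to mixtures of circuits.

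For Gaussian initialization with arbitrary mean and variance, the main theorem of De Luca, Sharma and Shrivastava \cite[Theorem~2]{deluca} gives an explicit lower bound on the gradient variance. It consists of a general variance inequality and a formula for the expected second derivative of the loss, and most of their proof concerns the formula. They compute the gradient, differentiate it by the product rule, and average the three resulting terms separately. Two of these terms, a product of cosines and a product of sines, expand into four Gaussian averages. These are recombined by a case distinction on a sign $S$, at which point half of them cancel.

The proof given here inserts $S$ into the loss at the start. The part that would later cancel is then a single term that does not contain the parameter, and it disappears on differentiation. No gradient formula, product rule, sine terms or recombination are needed. The results are:
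\begin{itemize}
    \item A pointwise splitting of the loss into a constant, a data term and a model term, each with one frequency in the chosen parameter (Theorem~\ref{thm:split}).
    \item The theorem of \cite{deluca}, for all generators, targets, bandwidths, means and variances (Theorem~\ref{thm:main}). Its entire proof is Appendices~\ref{app:split} and~\ref{app:main}.
    \item Two by-products, which that proof does not use: a variance bound independent of the target (Corollary~\ref{cor:mitigation}), and the concentration bound of \cite{deluca} with a smaller constant (Theorem~\ref{thm:conc}).
\end{itemize}

The individual tools are not new. The sign $S$, the product-to-sum identity and the Gaussian characteristic function all appear in \cite{deluca}. The variance inequality is classical \cite{cacoullos}, and we prove it by Gaussian integration by parts (Stein's lemma), as \cite{deluca} does. That a circuit expectation value is a sinusoid in each angle is well known from coordinate-wise optimization \cite{nakanishi,ostaszewski}. The use of Hermite polynomials for variance bounds, as in Corollary~\ref{cor:mitigation}, is also standard \cite{chernoff,houdre}. Our contribution is the splitting in Theorem~\ref{thm:split} and its use in place of the Hessian computation.

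\section{Preliminaries and Mathematical Setup}
We keep the notation of \cite{deluca}. For $x,z\in\{0,1\}^n$, the inner product $x\cdot z$ and the sum $x\oplus z$ are taken modulo $2$, and $|x|$ is the Hamming weight. Throughout, $z$ and $z'$ are independent uniform bitstrings, and $\partial_k:=\partial/\partial\theta_k$.

\subsection{IQP Quantum Circuit Born Machines}
Write $Z_a=\bigotimes_i Z_i^{a_i}$. Generators $g_1,\dots,g_m\in\{0,1\}^n$ define the model distribution
\[
q_\theta(x)=\big|\langle x|H^{\otimes n}V(\theta)H^{\otimes n}|0^n\rangle\big|^2,
\qquad V(\theta)=\prod_{j=1}^m e^{-i\theta_jZ_{g_j}}.
\]
As in the theorems of \cite{deluca}, the customary factor $\frac12$ is absorbed into $\theta_j$. For a distribution $r$ on bitstrings, let $\langle Z_a\rangle_r=\E_{x\sim r}[(-1)^{x\cdot a}]$.

The operator $H^{\otimes n}Z_aH^{\otimes n}$ sends $|z\rangle$ to $|z\oplus a\rangle$, and $V(\theta)$ is diagonal. Hence $\langle Z_a\rangle_{q_\theta}=\E_z\exp\big(i\sum_j\theta_j[(-1)^{g_j\cdot z}-(-1)^{g_j\cdot(z\oplus a)}]\big)$. Taking real parts gives the known formula \cite{nest,recio}
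\begin{equation}\label{eq:model}
\langle Z_a\rangle_{q_\theta}
=\E_z\cos\Big(\sum_j\theta_j(-1)^{g_j\cdot z}\big(1-(-1)^{g_j\cdot a}\big)\Big).
\end{equation}

\subsection{MMD Loss and Gaussian Initialization}
For a target distribution $p$ and a Gaussian kernel of bandwidth $\sigma$, the loss is the squared MMD in its Pauli form \cite{rudolph,recio},
\begin{equation}\label{eq:loss}
C(\theta)=\sum_{a\in\{0,1\}^n}P_\sigma(a)\big(\langle Z_a\rangle_p-\langle Z_a\rangle_{q_\theta}\big)^2,
\end{equation}
where $P_\sigma(a)=p_\sigma^{|a|}(1-p_\sigma)^{n-|a|}$ and $p_\sigma=\frac12(1-e^{-1/(2\sigma^2)})$. The parameters are drawn independently as $\theta_j\sim\mathcal N(\mu_\theta,\sigma_\theta^2)$ with $\sigma_\theta>0$.

\section{Main Results: Frequency Structure and Variance Bounds}
This section states and interprets the results, and Appendix~\ref{app:proofs} proves them. Fix an index $k$ and abbreviate
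\begin{align*}
\pi_a&:=\langle Z_a\rangle_p, & f_a&:=\langle Z_a\rangle_{q_\theta},\\
s_j(z)&:=(-1)^{g_j\cdot z}, & \delta_j(a)&:=1-(-1)^{g_j\cdot a},\\
\Phi_a&:=\textstyle\sum_j\theta_js_j(z)\delta_j(a), & \Phi_a'&:=\textstyle\sum_j\theta_js_j(z')\delta_j(a),\\
A_k&:=\{a:g_k\cdot a=1\}, & S&:=s_k(z)s_k(z')=(-1)^{g_k\cdot(z\oplus z')}.
\end{align*}
Equation \eqref{eq:model} now reads $f_a=\E_z\cos\Phi_a$. Note that $\delta_k(a)$ is $2$ on $A_k$ and $0$ elsewhere.

\subsection{Frequency Splitting}
\begin{theorem}[Frequency Splitting of the Loss]\label{thm:split}
Define the data term and the model term by
\[
D:=\sum_{a\in A_k}P_\sigma(a)\,\pi_a\,\E_z\cos\Phi_a,
\qquad
M:=\sum_{a\in A_k}P_\sigma(a)\,\E_{z,z'}\cos(\Phi_a+S\Phi_a').
\]
Then $C=R-2D+\frac12M$, where $\partial_kR=0$, $\partial_k^2D=-4D$ and $\partial_k^2M=-16M$. In particular, at every $\theta$,
\begin{equation}\label{eq:curvature}
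\partial_k^2C=8(D-M).
\end{equation}
\end{theorem}

The sign $S$ orients $\Phi_a'$ so that it turns in the same direction as $\Phi_a$ when $\theta_k$ increases. The sum of the two phases then turns twice as fast, and their difference stays fixed. This grouping differs from the mismatch and sensitivity terms of \cite[Eq.~(19)]{lerch}, each of which mixes several frequencies.

\subsection{Lower Bound and Trainability}
\begin{definition}[Reverse Light Cone \cite{deluca}]
The reverse light cone of $Z_a$ is $\Gamma(a):=\{j:g_j\cdot a=1\}$. It indexes the parameters that occur in $\Phi_a$.
\end{definition}

\begin{theorem}[Gradient Variance Lower Bound \cite{deluca}]\label{thm:main}
For all $k$ and $l$,
\begin{equation}\label{eq:variance}
\Var(\partial_kC)\ \ge\ \sigma_\theta^2\sum_{j=1}^m\big(\E_\theta[\partial_j\partial_kC]\big)^2
\ \ge\ \sigma_\theta^2\big(\E_\theta[\partial_l\partial_kC]\big)^2.
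\end{equation}
The entry with $l=k$ is
\begin{equation}\label{eq:hessian}
\begin{aligned}
\E_\theta[\partial_k^2C]
=4\sum_{a\in A_k}&P_\sigma(a)\delta_k(a)\Big(\pi_a\,e^{-2\sigma_\theta^2|\Gamma(a)|}\,\E_z[\cos m_1]\\
&-\E_{z,z'}\big[\mathbf 1(S=-1)\,e^{-v_2^-/2}\cos m_2^-\\
&\qquad\quad+\mathbf 1(S=1)\,e^{-v_2^+/2}\cos m_2^+\big]\Big),
\end{aligned}
\end{equation}
where
\begin{align*}
m_1&=\mu_\theta\textstyle\sum_js_j(z)\delta_j(a),\\
m_2^\pm&=\mu_\theta\textstyle\sum_j\big(s_j(z)\pm s_j(z')\big)\delta_j(a),\\
v_2^+&=16\sigma_\theta^2\,\big|\{j\in\Gamma(a):g_j\cdot(z\oplus z')=0\}\big|,\\
v_2^-&=16\sigma_\theta^2\,\big|\{j\in\Gamma(a):g_j\cdot(z\oplus z')=1\}\big|.
\end{align*}
\end{theorem}

This is Theorem~2 of \cite{deluca}, with the middle sum in \eqref{eq:variance} added. Formula \eqref{eq:hessian} is the average of \eqref{eq:curvature}, and its two indicators list the two possible forms of the phase $\Phi_a+S\Phi_a'$.

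The averages of $D$ and $M$ can cancel. For $n=m=1$, $g_1=1$ and $\mu_\theta=0$, formula \eqref{eq:hessian} gives $8p_\sigma(\pi_1e^{-2\sigma_\theta^2}-e^{-8\sigma_\theta^2})$, which is zero for the target with $\pi_1=e^{-6\sigma_\theta^2}$. The trainability statement \cite[Corollary~1]{deluca} assumes that such destructive interference does not occur. Since $D$ and $M$ have different frequencies, a fourth derivative separates them and the assumption can be removed.

\begin{corollary}[Mitigation of Exponential Concentration for Every Target]\label{cor:mitigation}
Suppose the generators are distinct and nonzero, and let $\gamma:=\max_a|\Gamma(a)|$. If
\[
\sigma_\theta^2+\mu_\theta^2\le\frac1{8(\gamma+1)},
\]
then $\Var(\partial_kC)\ge380\,p_\sigma^2\,\sigma_\theta^6$ for every target $p$ and every $k$.
\end{corollary}

For example, take $\sigma_\theta^2=1/(16(\gamma+1))$ and $|\mu_\theta|\le\sigma_\theta$. These are the variance and mean scalings proposed in \cite{deluca}, with explicit constants. Every gradient component then has variance $\Omega(p_\sigma^2/\gamma^3)$, even when generators overlap. This is at least inverse polynomial in $n$ whenever $m$ and $\sigma$ are at most polynomial in $n$. A target-independent bound of a different kind, for the loss variance near the uniform output distribution, appears in \cite[Theorem~3]{lerch}.

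\subsection{Gradient Concentration}
\begin{theorem}[Gradient Concentration Bound]\label{thm:conc}
Let $g_k\ne0$ and $L^2:=256\sum_lP_\sigma(A_k\cap A_l)^2$. For every $\epsilon>0$,
\[
\mathbb P\big(|\partial_kC-\E_\theta[\partial_kC]|\ge\epsilon\big)
\le2\exp\Big(-\frac{\epsilon^2}{2\sigma_\theta^2L^2}\Big).
\]
\end{theorem}

This is \cite[Theorem~3]{deluca} with $256$ in place of $576$. The argument is theirs, applied to the split form of the loss.

\section{Conclusion and Future Work}
In any one parameter, the MMD loss of an IQP-QCBM is a constant plus two sinusoids. Writing these down explicitly reduces the Hessian formula of \cite{deluca} to the mean of the cosine of a Gaussian variable. It also isolates a part of the gradient that no target can cancel.

These results concern the gradient at initialization and do not imply that training converges. Because Theorem~\ref{thm:split} holds pointwise, it gives $\E_\theta[\partial_k^2C]$ for any initialization with a known characteristic function. Future work could use this to study correlated or data-dependent initializations.

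\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem 1 - Frequency Splitting of the Loss}\label{app:split}
The terms of \eqref{eq:loss} with $a\notin A_k$ do not contain $\theta_k$, so we put them in $R$. Let $a\in A_k$. Since $f_a^2=\E_{z,z'}[\cos\Phi_a\cos\Phi_a']$, and $2\cos x\cos y=\cos(x+Sy)+\cos(x-Sy)$ for either sign $S$,
\[
(\pi_a-f_a)^2=\pi_a^2+\E_{z,z'}\Big[-2\pi_a\cos\Phi_a
+\tfrac12\cos(\Phi_a+S\Phi_a')+\tfrac12\cos(\Phi_a-S\Phi_a')\Big].
\]
The parameter $\theta_k$ has the same coefficient, $2s_k(z)$, in $\Phi_a$ and in $S\Phi_a'$. Its coefficients in the three cosines are therefore $\pm2$, $\pm4$ and $0$. Thus $\partial_k^2$ multiplies the first cosine by $-4$ and the second by $-16$, while the third goes into $R$ together with $\pi_a^2$. Summing with weights $P_\sigma(a)$ proves the theorem. \qed

\subsection{Proof of Theorem 2 - Gradient Variance Lower Bound}\label{app:main}
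\emph{The formula.} Fix $a$, $z$ and $z'$. The coefficient of $\theta_j$ in $\Phi_a$ has modulus $2$ if $j\in\Gamma(a)$, and is zero otherwise. Its coefficient in $\Phi_a\pm\Phi_a'$ has modulus $4$ if $j\in\Gamma(a)$ and $s_j(z)=\pm s_j(z')$, and is zero otherwise. Hence
\[
\Phi_a\sim\mathcal N\big(m_1,\,4\sigma_\theta^2|\Gamma(a)|\big),
\qquad
\Phi_a\pm\Phi_a'\sim\mathcal N(m_2^\pm,\,v_2^\pm).
\]
For $X\sim\mathcal N(u,v)$, the characteristic function gives $\E\cos X=e^{-v/2}\cos u$. Applying this to the two cosines in \eqref{eq:curvature}, and writing $8=4\delta_k(a)$, gives \eqref{eq:hessian}.

\medskip\noindent
\emph{The inequality.} Let $F:=\partial_kC$, a trigonometric polynomial, and let $\xi_j:=(\theta_j-\mu_\theta)/\sigma_\theta$. The standard normal density satisfies $\varphi'(t)=-t\varphi(t)$, so integration by parts gives $\E[\xi_jF]=\sigma_\theta\E[\partial_jF]$. The variables $1,\xi_1,\dots,\xi_m$ are orthonormal, so Bessel's inequality gives $\E[F^2]\ge(\E F)^2+\sum_j(\E[\xi_jF])^2$. This is \eqref{eq:variance}. \qed

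\subsection{Proof of Corollary 1 - Mitigation for Every Target}
By Theorem~\ref{thm:split}, $\partial_k^4C=-32D+128M$. Together with \eqref{eq:curvature}, this eliminates the data:
\[
\partial_k^4C+4\,\partial_k^2C=96M.
\]
Keep $F$ and $\xi_k$ as above. Since $\varphi'''(t)=-(t^3-3t)\varphi(t)$, three integrations by parts give $\E[(\xi_k^3-3\xi_k)F]=\sigma_\theta^3\E[\partial_k^4C]$. The variable $Y:=(\xi_k^3-3\xi_k)+4\sigma_\theta^2\xi_k$ therefore satisfies
\[
\E[YF]=96\,\sigma_\theta^3\,\E_\theta M,\qquad \E Y=0,\qquad \E[Y^2]=6+16\sigma_\theta^4.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:targetfree}
\Var(F)\ge\frac{96^2\,\sigma_\theta^6\,(\E_\theta M)^2}{6+16\sigma_\theta^4}.
\end{equation}

It remains to bound $\E_\theta M$. Fix $a\in A_k$, and put $X:=\Phi_a+S\Phi_a'$ and $t_j:=s_ks_j$. Then
\[
s_k(z)X=4\theta_k+2\sum_{j\in\Gamma(a)\setminus\{k\}}\theta_j\big(t_j(z)+t_j(z')\big).
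\]
Because the generators are distinct, the functions $1$, $t_j(z)$ and $t_j(z')$ with $j\ne k$ are distinct characters of $(z,z')$, and so are orthonormal. It follows that
\[
\E_{\theta,z,z'}[X^2]=\big(16+8(|\Gamma(a)|-1)\big)(\sigma_\theta^2+\mu_\theta^2)\le1.
\]
The inequality $\cos x\ge1-x^2/2$ now gives $\E_\theta M\ge\frac12P_\sigma(A_k)$. The bits of $a$ are independent under $P_\sigma$, and $g_k\neq0$, so
\[
P_\sigma(A_k)=\tfrac12\big(1-(1-2p_\sigma)^{|g_k|}\big)\ge p_\sigma.
\]
Finally, $\gamma\ge1$ implies $\sigma_\theta^2\le\frac1{16}$. The claim follows from \eqref{eq:targetfree}, since $48^2/(6+\frac1{16})>380$. \qed

\subsection{Proof of Theorem 3 - Gradient Concentration Bound}
Let $a\in A_k$. If $a\notin A_l$, neither $\Phi_a$ nor $\Phi_a'$ contains $\theta_l$. If $a\in A_l$, then $|\partial_l\partial_k\cos\Phi_a|\le4$ and $|\partial_l\partial_k\cos(\Phi_a+S\Phi_a')|\le16$. Theorem~\ref{thm:split} therefore gives
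\[
|\partial_l\partial_kC|\le\big(2\cdot4+\tfrac12\cdot16\big)P_\sigma(A_k\cap A_l)=16\,P_\sigma(A_k\cap A_l).
\]
Thus $\partial_kC$ is $\sigma_\theta L$-Lipschitz in the Euclidean norm as a function of the standard Gaussian vector $\xi=(\xi_1,\dots,\xi_m)$. The Gaussian concentration inequality \cite[Theorem~5.6]{blm} states that $\mathbb P(h(\xi)-\E h(\xi)\ge\epsilon)\le e^{-\epsilon^2/(2K^2)}$ for every $K$-Lipschitz function $h$. Applying it to $h=\pm\partial_kC$ proves the theorem. \qed

\end{document}
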